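\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\xt}{{\bf X}_t}
\newcommand{\xz}{{\bf X}_0}
\newcommand{\wt}{{\bf W}_t}
\newcommand{\tb}{{\bf t}_b}
\newcommand{\ssb}{{\bf s}_b}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ha}{\tfrac12}
\newcommand{\eps}{\epsilon}
\newcommand{\pr}[1]{{\cal P}[#1]}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}\LARGE\bf
Deducing the dynamics from one density:\\
swept bifurcations and driven\\ threshold crossings
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
The distribution of a threshold crossing time does not determine the drift
of an autonomous diffusion. It is shown that sweeping a parameter can
remove the ambiguity entirely. For a scalar dynamic pitchfork bifurcation
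started at zero, the density of the time taken to reach one known
threshold determines the sweep rate, the critical point, and both the
nonlinearity and the noise amplitude $\eps(x)$ below the threshold. The
coefficients are assumed smooth and symmetric, with $\eps>0$ and
$x/\eps(x)$ strictly increasing. For a neuron model with known additive
noise, threshold and reflecting barrier, started from a point, the firing
time density under one known sinusoidal input determines an arbitrary
smooth drift. The results concern exact densities; no stability estimate
is given.
\end{abstract}

\section{Introduction}

In many experiments on noisy systems the path is hidden, and all that is
recorded is the time at which something happens: a laser switches on, a
neuron fires, a bond breaks. Repetition yields a histogram. How much of
the underlying stochastic differential equation (SDE) is contained in it?

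Jansons and Lythe \cite{jl} considered two questions of this kind. One is
how to locate a bifurcation when the parameter is swept, so that the
transition is delayed. The other is how to deduce an unknown drift from
threshold crossings, for which they proposed statistics of the recorded
paths. We show that the sweep which complicates the first question solves
the second, with no need to record paths.

Section 2 sets up the notation and the main tool: a passage time density,
continued to imaginary times, reveals how each high mode of the
Fokker--Planck equation responds to the sweep. Section 3 applies this to
the pitchfork, and Section 4 to a neuron with an additive input. Three
lemmas are proved in the Appendices. Throughout, a density is said to
{\em determine} a quantity if any two systems that satisfy the stated
hypotheses, and share that density, share the quantity.

\subsection{Dynamic bifurcations}

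The forward problem, that of finding the delay when the SDE is given, is
well understood for small noise \cite{jl,bg}. For the inverse problem, the
closest earlier work is that of Bal and Chou \cite{bc} on autonomous
diffusions. There, for a path started at a reflecting end, the exit time
distribution is equivalent to one Sturm--Liouville spectrum, whereas two
spectra are needed to fix a potential \cite{borg,pt}. An
infinite-dimensional family of drifts therefore fits the same data, and
drift cannot be separated from noise amplitude at all. Uniqueness has been
obtained by assuming part of the coefficient known, or by using several
distributions \cite{bc,fc}. Recent work recovers both coefficients from
exit statistics given as functions of the starting point \cite{nv}.
Uniqueness theorems for one passive measurement of a heat equation
\cite{feiz,passive} treat time-independent coefficients under additional
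structural assumptions.

We use one density, and neither coefficient is known on any interval. For
\begin{equation}
\dd\xt=\big(\mu(t-t_c)\xt+f(\xt)\big)\dd t+\eps(\xt)\,\dd\wt,
\qquad \xz=0,
\label{pitch}
\end{equation}
with smooth symmetric coefficients, $f'(0)=0$, $\mu,\eps>0$ and
$x/\eps(x)$ strictly increasing, the density of the first time at which
$|\xt|=b$ determines $\mu$, $t_c$, and the functions $f$ and $\eps$ on
$[-b,b]$ (Theorem 1). With unit noise, the linear sweep may be replaced by
any known non-constant entire function of time, and the crossing time by
the last time at zero before it, a quantity studied in \cite{jl}
(Theorem 2). With a constant parameter and a start at zero, the crossing
time determines no drift at all (Theorem 3).

\subsection{Threshold crossing and neuron dynamics}

A current injected into a neuron, or a force applied to a bond, adds a
function of time to the drift. Its effect on passage times has been
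calculated perturbatively \cite{lindner}, and inputs have been designed to
improve parametric estimates \cite{idl}. Fok and Chou \cite{fc}, who
reconstructed potentials from several static experiments, pointed to
time-dependent forcing as a further problem.

In Section 4 the noise, the threshold and a reflecting barrier are known,
and the drift is an arbitrary smooth function. We prove that one firing
time density under one sinusoidal input, of any non-zero amplitude and
frequency, determines the drift, even if the starting point is unknown.
Without a barrier, the drift between zero and the threshold is determined
if the last zero crossing is also recorded. For an input that increases
linearly we obtain less: the density determines the distribution of the
values of the drift. This gives uniqueness among monotone drifts, but the
general case is left open.

\section{Stochastic calculus and complex time}

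As in \cite{jl}, bold symbols are random variables and $R_{\bf a}$ is the
density of ${\bf a}$. The basic SDE has unit noise:
\begin{equation}
\dd\xt=F(\xt,t)\,\dd t+\dd\wt,\qquad F(x,t)=f(x)+g(t)h(x),\qquad t\ge0.
\label{sde}
\end{equation}
Here $f,h\in C^\infty[0,b]$ are real, and $g$ is an entire function that
is real for real $t$. Paths are absorbed at $b$. At $0$ they are either
reflected, which we indicate by $r=1$, or absorbed, $r=0$. The time at
which $b$ is reached is $\tb$, with $\tb=\infty$ if it never is. When
$r=1$, the last time at zero is $\ssb=\sup\{t<\tb:\xt=0\}$, with
$\sup\emptyset=0$.

The initial distribution may be any finite positive measure that is
{\em admissible} in the following sense.
\begin{itemize}
\item If $r=1$, it is a point mass in $[0,b)$, or it has a density in
$C^2[0,b]$ that is non-zero at $b$. An example of the latter is an
equilibrium density restricted to $[0,b]$.
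\item If $r=0$, it has a density in $C^2[0,b]$ that is non-zero at $0$ and
zero at $b$.
\end{itemize}

The density $\rho$ of surviving paths obeys
$\rho_t=\ha\rho_{xx}-(F\rho)_x$. Put $\rho=\ee^{\Phi}u$, where
$\Phi(x,t)=\int_0^xF(y,t)\,\dd y$. Then
\begin{equation}
2u_t=u_{xx}-Vu,\qquad V=F^2+F_x+2\Phi_t .
\label{heat}
\end{equation}
At $b$ we have $u=0$. At $0$ we have $u=0$ if $r=0$, and $u_x=\beta u$ if
$r=1$, where $\beta(t)=F(0,t)$. As $t\to0$, $u$ tends weakly to an
admissible measure $\nu$, namely $\ee^{-\Phi(\cdot,0)}$ times the initial
distribution. The flux through the threshold is
\begin{equation}
R_{\tb}(t)=-\ha\ee^{\Phi(b,t)}\,u_x(b,t).
\label{rtb}
\end{equation}

Let $P(x,t)$ be the probability that a path at $x$ at time $t$ reaches $0$
before $b$. It solves $P_t+\ha P_{xx}+FP_x=0$ with $P(0,t)=1$ and
$P(b,t)=0$. For $r=1$ we have $\pr{\ssb>t}=\int_0^b\rho P\,\dd x$.
Differentiating, and integrating by parts, gives
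\begin{equation}
R_{\ssb}(t)=-\ha P_x(0,t)\,u(0,t),\qquad t>0.
\label{rsb}
\end{equation}
The following is proved in Appendix 1.

\begin{lemma}
The solution $u$ extends holomorphically to $\re t>0$, with values in
$C^2[0,b]$, and satisfies \eqref{heat} and its boundary conditions there.
For $0<\delta\le1$ and $0\le x\le b$,
\begin{equation}
|u(x,\delta)|^2+\int_0^1|u(x,\delta+\ii\tau)|^2\,\dd\tau\le C/\delta .
\label{bound}
\end{equation}
The function $P_x(0,t)$ is entire and not identically zero.
\end{lemma}

Each of the densities \eqref{rtb} and \eqref{rsb} thus has the form
$m(t)p(t)$. The factor $m$ is entire and not identically zero, and $p$ is
$u_x(b,t)$ or $u(0,t)$.

\subsection{High modes}

Let $K=\{(n-\ha r)\pi/b:\ n=1,2,\ldots\}$, and for $k\in K$ write
$z=1/(\ii k)$. We look for solutions of $2\sigma v_t=v_{xx}-Vv$, which is
\eqref{heat} for $\sigma=1$ and its adjoint for $\sigma=-1$, in the form
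\begin{equation}
v=\ee^{-\sigma k^2t/2}
\left(\ee^{\ii k(x-b)}a^+-\ee^{-\ii k(x-b)}a^-\right),
\qquad a^\pm=\sum_{j\ge0}a_j^\pm(x,t)z^j .
\label{ansatz}
\end{equation}
All series in $z$ are formal; their convergence is never used. With
${\cal L}=2\sigma\partial_t-\partial_x^2+V$, we require
\begin{equation}
\begin{aligned}
\pm2a^\pm_x&=z{\cal L}a^\pm,\\
a^+-a^-&=z\chi_b(t)&&\text{at }x=b,\\
a^+-a^-+rz(\partial_x-\beta)(a^++a^-)&=z\chi_0(t)&&\text{at }x=0 .
\end{aligned}
\label{formal}
\end{equation}
Since $\ee^{2\ii kb}=(-1)^r$, the last two lines with $\chi_b=\chi_0=0$
are the boundary conditions of \eqref{heat}. The sources $\chi_b,\chi_0$
are needed in Appendix 2.

The system is solved recursively. The first two lines give $a_j^\pm$ as
$\alpha_j(t)=a_j^+(b,t)$ plus known terms; in particular
$a_0^\pm=\alpha_0$. At order $z^{j+1}$ the third line then reads
\[
\ha\int_0^b{\cal L}(a_j^++a_j^-)\,\dd x
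-r(\partial_x-\beta)(a_j^++a_j^-)\big|_{x=0}
=\delta_{j0}(\chi_b-\chi_0),
\]
which is an ordinary differential equation:
\begin{equation}
2\sigma b\,\alpha_j'+\Big(\int_0^bV\dd x+2r\beta\Big)\alpha_j
=\text{known terms}.
\label{ode}
\end{equation}
So \eqref{formal} has exactly one solution once the series $a^+(b,t)$ is
prescribed at one time.

By the {\em forward mode} ($\sigma=1$) and the {\em backward mode}
($\sigma=-1$) we mean the solutions with no sources and $a^+(b,0)=1$.
Their coefficients are entire in $t$, and $\alpha_0$ has no zeros. On any
segment without sources, every solution is the corresponding mode
multiplied by a series in $z$ with constant coefficients.

Now let $a^\pm$ be the forward mode. Up to a constant, its contribution to
$p$ is $\ee^{-k^2t/2}A$, where
\begin{equation}
A=\begin{cases}
\big(a^++a^-+z(a_x^+-a_x^-)\big)\big|_{x=b}&\text{for }\tb,\\
(a^++a^-)\big|_{x=0}&\text{for }\ssb .
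\end{cases}
\label{adef}
\end{equation}
Define $\Omega=2\partial_t\log A$. This series does not depend on the
initial distribution. The quantities belonging to a second system will be
marked with a tilde.

\begin{lemma}
Take two systems \eqref{sde} with the same $b$ and $r$, and with
admissible initial distributions. Suppose that the densities of $\tb$, or
for $r=1$ those of $\ssb$, agree on an open interval of positive times.
Then
\begin{equation}
\Omega+2m'/m=\tilde\Omega+2\tilde m'/\tilde m .
\label{inv}
\end{equation}
In particular, the coefficients of $z^j$ in $\Omega$ and $\tilde\Omega$
are the same functions of $t$ for every $j\ge1$.
\end{lemma}

The proof is in Appendix 2. The idea is that, in imaginary time, high
modes oscillate instead of decaying. Neighbouring frequencies differ by an
amount of order $k$, so each mode can be filtered out of the density and
followed as $g$ changes. The decoupling of high modes by growing gaps is
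familiar from quantum adiabatic theory \cite{howland,nenciu}.

\subsection{A Riccati equation}

To calculate $\Omega$, let a star denote the substitution $z\to-z$.
Uniqueness in \eqref{formal} gives $a^-=(a^+)^*$ for the forward mode. Put
\[
Y=1+z\,\partial_x\log a^+,\qquad E=2z^2\partial_t\log a^+(b,t).
\]
Then $Y=1+O(z^2)$, and $E$ is even in $z$ because $a^+=a^-$ at $b$. The
first line of \eqref{formal} becomes
\begin{equation}
Y^2+zY_x+2z\int_x^bY_t\,\dd x'=1+E+z^2V .
\label{ric}
\end{equation}
The third line says that $a^+=a^-$ at $0$ if $r=0$, and that
$a^+(Y-z\beta)=a^-(Y^*+z\beta)$ at $0$ if $r=1$. Since
$z\,\partial_x\log(a^+/a^-)=Y+Y^*-2$, it becomes
\begin{equation}
\int_0^b(Y+Y^*-2)\,\dd x
=rz\log\frac{Y-z\beta}{Y^*+z\beta}\bigg|_{x=0}.
\label{quant}
\end{equation}
From \eqref{adef},
\begin{equation}
z^2\Omega=\begin{cases}
E+2z^2\partial_t\log(Y+Y^*)\big|_{x=b}&\text{for }\tb,\\[4pt]
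\displaystyle E-2z\,\partial_t\!\int_0^bY\dd x
+2z^2\partial_t\log\frac{Y+Y^*}{Y^*+z\beta}\bigg|_{x=0}&\text{for }\ssb .
\end{cases}
\label{omega}
\end{equation}

Let $Y_j$ and $E_j$ be the coefficients of $z^j$. Equation \eqref{ric}
gives $2Y_j-E_j$ in terms of earlier coefficients. For odd $j$, $E_j=0$;
for even $j$, \eqref{quant} gives $\int_0^bY_j\dd x$ in terms of earlier
coefficients. This recursion can be run with $g,g',g'',\ldots$ regarded as
independent symbols, on which $\partial_t$ acts by
$g^{(j)}\mapsto g^{(j+1)}$. In these symbols $V$ has degree at most two
and $\beta$ at most one. By induction, {\em $Y_j$ and $E_j$ are
polynomials in the symbols of degree at most $j$}, with coefficients that
are smooth in $x$ for $Y_j$ and constant for $E_j$.

When $g$ is constant, the $E_j$ are the classical coefficients in the
asymptotic expansion of the eigenvalues (compare \cite{mvm}). Each is then
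a single number, in which the integral of a power of $V$ is mixed with
integrals involving its derivatives. When $g$ varies, the leading terms
can be separated from the rest by their degree in $g$.

\section{The dynamic pitchfork bifurcation}

Our main result concerns \eqref{pitch}. The normal form studied in
\cite{jl} is the case $f(x)=-x^3$ with constant $\eps$ and $t_c=1/\mu$.

\begin{theorem}
Let $b>0$ be known. In \eqref{pitch}, let $\mu>0$, let $t_c$ be real and
let $f,\eps\in C^\infty[-b,b]$. Suppose that $f$ is odd with $f'(0)=0$,
that $\eps$ is even and positive, and that $x/\eps(x)$ is strictly
increasing. Then the density of $\tb=\inf\{t:|\xt|=b\}$ on any open
interval of positive times determines $\mu$, $t_c$, $f$ and $\eps$.
\end{theorem}

Neither the noise nor the sweep rate is assumed to be small. We treat unit
noise in Section 3.1 and deduce Theorem 1 in Section 3.2. Section 3.3
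shows that the sweep cannot be dispensed with.

\subsection{Unit noise: a general sweep}

\begin{theorem}
In \eqref{sde}, let $r=1$, and let $b$ and the non-constant entire
function $g$ be known. Let $h$ be strictly increasing with $h(0)=0$, and
let the initial distribution be admissible but unknown. Then the density
of $\tb$ on any open interval of positive times determines $f$ and $h$. So
does the density of $\ssb$.
\end{theorem}

Terms of different degree are separated by the following special case of a
lemma of Clunie's type \cite{clunie}, proved in Appendix 3.

\begin{lemma}
Let $g$ be entire and non-constant, and let $Q$ be a polynomial in
$g,g',g'',\ldots$ with constant coefficients and degree less than $d$. If
$cg^d+Q$ vanishes identically in $t$, then $c=0$.
\end{lemma}

\noindent{\em Proof of Theorem 2.}
Here $\beta=f(0)$ is constant, and
\[
V=g^2h^2+V_1+f^2+f',\qquad
V_1=g\,(2fh+h')+2g'\int_0^xh(y)\,\dd y .
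\]
Define the {\em order} of a monomial to be its power of $z$ minus its
degree in the symbols. By Section 2.2 no negative orders occur in $Y$ or
$E$. Write $Y^{(i)}$ and $E^{(i)}$ for the parts of order $i$.
Differentiation and integration in $x$ preserve order, as does
$\partial_t$. Multiplication by $z$ raises it by one.

The parts of order zero of \eqref{ric} and \eqref{quant} give
\begin{equation}
Y^{(0)}=\big(1+E^{(0)}+wh^2\big)^{1/2},\qquad
\int_0^bY^{(0)}\dd x=b,\qquad w=z^2g^2 .
\label{ord0}
\end{equation}
Solving recursively shows that $E^{(0)}$ and $Y^{(0)}$ are power series in
$w$ alone. The part of order one of \eqref{ric} is
\[
2Y^{(0)}Y^{(1)}+zY^{(0)}_x+2z\int_x^bY^{(0)}_t\dd x'=E^{(1)}+z^2V_1 .
\]
The second and third terms on the left are odd in $z$, so they do not
contribute to $Y^{(1)}+Y^{(1)*}$. The logarithm in \eqref{quant} has no
part of order zero, because $Y^{(0)}$ is even in $z$. Therefore
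\begin{equation}
\int_0^b\frac{E^{(1)}+z^2V_1}{Y^{(0)}}\,\dd x=0 .
\label{ord1}
\end{equation}
Since $\partial_t\int_0^bY^{(0)}\dd x=0$, both lines of \eqref{omega} give
\begin{equation}
z^2\Omega=E^{(0)}+E^{(1)}+\text{terms of order at least two}.
\label{omord}
\end{equation}

Now take two systems with the same density. For $n\ge2$, the coefficient
of $z^{2n}$ in $z^2(\Omega-\tilde\Omega)$ vanishes identically in $t$, by
Lemma 2. By \eqref{omord} it is $c_ng^{2n}$ plus terms of lower degree,
where $c_n$ is the coefficient of $w^n$ in $E^{(0)}-\tilde E^{(0)}$.
Lemma 3 gives $c_n=0$. Thus $\tilde E^{(0)}=E^{(0)}+cw$ for some real $c$,
and \eqref{ord0} yields
\[
\int_0^b\big(1+E^{(0)}+wh^2\big)^{1/2}\dd x
=\int_0^b\big(1+E^{(0)}+w(\tilde h^2+c)\big)^{1/2}\dd x .
\]
Divide by $(1+E^{(0)})^{1/2}$ and expand in powers of $w/(1+E^{(0)})$. No
binomial coefficient vanishes, so $h^2$ and $\tilde h^2+c$ have the same
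moments, and hence the same distribution, under Lebesgue measure on
$[0,b]$. Both are continuous and increasing, so they are equal. Setting
$x=0$ gives $c=0$. Hence $h=\tilde h$ and $Y^{(0)}=\tilde Y^{(0)}$.

It follows that $V_1-\tilde V_1=2gh(f-\tilde f)$. Subtracting the two
versions of \eqref{ord1} shows that
\[
E^{(1)}-\tilde E^{(1)}=z^2g\sum_{n\ge1}d_nw^{n-1}
\]
with constant $d_n$. The coefficient of $z^{2n}$ in
$z^2(\Omega-\tilde\Omega)$ is now $d_ng^{2n-1}$ plus terms of lower
degree, so $d_n=0$ for $n\ge2$ by Lemmas 2 and 3. The difference of the
two versions of \eqref{ord1} reduces to
$\int_0^b(d_1+2h(f-\tilde f))/Y^{(0)}\,\dd x=0$. Expanding as before,
\begin{equation}
\int_0^b\big(d_1+2h(f-\tilde f)\big)h^{2n}\,\dd x=0,\qquad n=0,1,2,\ldots .
\end{equation}
Polynomials in the injective function $h^2$ are dense in $C[0,b]$, so
$d_1+2h(f-\tilde f)=0$. Setting $x=0$ gives $d_1=0$, and therefore
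$f=\tilde f$.\done

\subsection{Unknown noise and critical point}

\noindent{\em Proof of Theorem 1.}
Let $y(x)=\int_0^x\dd x'/\eps(x')$, with inverse $x(y)$, and let
$\ell=y(b)$. By the It\^o formula, $y(\xt)$ has unit noise and drift
$f_1(y)+t\,h(y)$, where
\begin{equation}
h=\frac{\mu x}{\eps(x)},\qquad
f_1=\frac{f(x)-\mu t_cx}{\eps(x)}-\ha\eps'(x),\qquad x=x(y).
\label{lamperti}
\end{equation}
This drift is odd. So $|y(\xt)|$ is a process of the type \eqref{sde} on
$[0,\ell]$, started and reflected at $0$, with $g(t)=t$. The function $h$
is strictly increasing and $h(0)=0$.

By Lemma 1 the density of $\tb$ is analytic, so it is known for all $t>0$.
It determines $\ell$ through
\[
\ell^2=-\lim_{t\to0}2t\log\pr{\tb<t}.
\]
Indeed, this holds for Brownian motion by the reflection principle.
Girsanov's theorem and H\"older's inequality, with an exponent arbitrarily
close to one, show that a bounded drift does not change the limit.

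Theorem 2 now determines $h$ and $f_1$ on $[0,\ell]$. Since
$x'(y)=\eps(x(y))$, we have $h=\mu x/x'$. Hence
\[
\mu=h'(0),\qquad
x(y)=b\exp\Big(-\mu\int_y^\ell\frac{\dd y'}{h(y')}\Big),
\qquad 0<y\le\ell .
\]
This gives $\eps$, and then \eqref{lamperti} gives $f(x)-\mu t_cx$. The
derivative of that function at $0$ is $-\mu t_c$, so $t_c$ and $f$ are
determined.\done

\subsection{Fixed parameter}

If $g$ is constant it can be absorbed into $f$. The lack of uniqueness in
this case is known \cite{bc}. We include a proof, using the classical
transformation that moves one eigenvalue \cite{pt}, to show that it occurs
at every drift and is not cured by symmetry or analyticity.

\begin{theorem}
In \eqref{sde}, let $g=0$, $r=1$ and $\xz=0$. For every
$f\in C^\infty[0,b]$ and every $n$ there is an $n$-parameter family of
distinct smooth drifts, arbitrarily close to $f$ in $C^\infty$, all giving
the same distribution of $\tb$ as $f$. If $f$ extends to a smooth odd
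function, or is real analytic, the same is true of these drifts.
\end{theorem}

\noindent{\em Proof.}
Put $q=f^2+f'$, and let $\psi_\lambda$ solve $-\psi''+q\psi=\lambda\psi$
with $\psi(0)=1$ and $\psi'(0)=f(0)$. Then $f=\psi_0'/\psi_0$. For $s>0$
the function $y=\psi_{-2s}/\psi_0$ solves $\ha y''+fy'=sy$ with $y(0)=1$
and $y'(0)=0$. The mean of $\ee^{-s\tb}$ is therefore
\begin{equation}
\big\langle\ee^{-s\tb}\big\rangle=\psi_0(b)/\psi_{-2s}(b).
\label{lap}
\end{equation}

Let $\eta$ be any eigenfunction that vanishes at both $0$ and $b$. Its
eigenvalue $\lambda_1$ is positive, because $\psi_0>0$. Take
$\lambda_2\ne\lambda_1$ close to $\lambda_1$ and put
$\phi=\psi_{\lambda_2}$. For a solution $\psi$ with parameter
$\lambda\ne\lambda_1$, define
\[
I=\frac{\eta\psi'-\eta'\psi}{\lambda_1-\lambda},\qquad
J=\frac{\eta\phi'-\eta'\phi}{\lambda_1-\lambda_2},\qquad
T\psi=\psi-\frac{\phi I}{J}.
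\]
As $\lambda_2\to\lambda_1$, the numerator of $J$ tends to the non-zero
constant $-\eta'(0)$, so $J$ has no zeros. We have $I'=\eta\psi$ and
$J'=\eta\phi$. Differentiation then shows that $T\psi$ and $\eta/J$ solve
the equation with potential $\tilde q=q-2(\log|J|)''$, with parameters
$\lambda$ and $\lambda_2$ respectively.

At both ends $\eta=0$, so there $T\psi=c\psi$ with
$c=(\lambda_2-\lambda)/(\lambda_1-\lambda)$. Likewise
$(T\psi_\lambda)'(0)=cf(0)$. For $\lambda\le0$ the function
$\tilde\psi_\lambda=T\psi_\lambda/c$ thus has the same initial data as
$\psi_\lambda$, and the same value at $b$. Since $\tilde\psi_0$ is close
to $\psi_0$, it is positive. The drift
$\tilde f=\tilde\psi_0'/\tilde\psi_0$ has potential $\tilde q$ and, by
\eqref{lap}, gives the same distribution of $\tb$.

The Dirichlet eigenvalue $\lambda_1$ has moved to $\lambda_2$. The others
persist, because $T$ maps their eigenfunctions to eigenfunctions.
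Repeating the construction moves $n$ eigenvalues independently. The
formulas preserve analyticity. If $f$ is odd, then $\psi_\lambda$ is even
and $\eta$ is odd, so $\tilde\psi_0$ is even and $\tilde f$ is odd.\done

\section{Exact results on driven threshold crossings}

We turn to an input that is added to the drift:
\begin{equation}
\dd\xt=\big(f(\xt)+g(t)\big)\dd t+\dd\wt .
\label{neuron}
\end{equation}
This is \eqref{sde} with $h=1$. The argument of Section 3.1 used $h^2$ to
label the points of the interval, so a different one is needed.

\begin{theorem}
Consider \eqref{neuron} with $f\in C^\infty[0,b]$, with $b$, $g$ and
$r\in\{0,1\}$ known, and with an unknown admissible initial distribution.
Let the density of $\tb$ be given on an open interval of positive times.
\begin{enumerate}
\item[(a)] If $g(t)=g_0+g_1\cos(\omega t+\varphi)$ with $g_1\omega\ne0$,
the density determines $f$.
\item[(b)] If $g(t)=g_0+\mu t$ with $\mu\ne0$, it determines the Lebesgue
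measure of $\{x:f(x)>y\}$ for every $y$. It therefore determines $f$ among
non-increasing drifts. It also determines $f$ among drifts that are real
analytic on $[0,b]$ and attain their maximum only at $0$.
\end{enumerate}
\end{theorem}

\subsection{Moments of the drift}

Put $\zeta=\ii\omega$ in case (a) and $\zeta=0$ in case (b). We first show
that the density determines
\begin{equation}
\int_0^b\big(f(x)+\zeta x\big)^n\dd x,\qquad n=0,1,2,\ldots .
\label{moments}
\end{equation}

In \eqref{rtb}, $\Phi(b,t)=bg(t)+\int_0^bf\dd x$, so $m'/m=bg'$ is known.
By Lemma 2 the whole of $\Omega$ is determined. Write the right-hand side
of \eqref{ric} as $1+\hat E+z^2\hat V$, where
\[
\hat E=E+z^2g^2,\qquad \hat V=2gf+2g'x+f^2+f' .
\]
By \eqref{omega}, the density determines the series
\begin{equation}
\hat E+2z^2\partial_t\log(Y+Y^*)\big|_{x=b}.
\label{known}
\end{equation}
When $r=1$, the highest powers of $g$ in this series come from
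$\beta=f(0)+g$ and carry no information about $f$. We remove them by
summing them in closed form.

Let $\theta=\ha g_1\ee^{\ii(\omega t+\varphi)}$ in case (a) and
$\theta=\mu t$ in case (b). Then $g-\theta$ and $g'-\zeta\theta$ are
linear combinations of $1$ and $\theta^{-1}$. By Section 2.2, $Y_j$ and
$\hat E_j$ are Laurent polynomials in $\theta$ with exponents between $-j$
and $j$. Put $\xi=z\theta$ and regroup $Y$, $Y^*$ and $\hat E$ using
$z^j\theta^l=z^{j-l}\xi^l$. Each takes the form
\begin{equation}
G=\sum_{i\ge0}z^iG_{[i]}(\xi),
\label{regroup}
\end{equation}
where $G_{[i]}$ is a formal Laurent series at $\xi=0$. Regrouping respects
sums and products, and $\partial_t$ becomes $\ii\omega\xi\partial_\xi$ or
$\mu z\partial_\xi$. We use \eqref{quant}, \eqref{ric}, and the starred
version of \eqref{ric}, the star being applied before regrouping.

The terms with $i=0$ in the two Riccati equations give
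$Y_{[0]}=Y^*_{[0]}=(1+\hat E_{[0]})^{1/2}$, which is independent of $x$.
Then \eqref{quant} gives $Y_{[0]}=Y^*_{[0]}=1$ and $\hat E_{[0]}=0$. With
$\Lambda(\xi)=\log\frac{1-\xi}{1+\xi}$, the right-hand side of
\eqref{quant} can therefore be expanded as
\begin{equation}
rz\left[\Lambda
+\log\Big(1+\frac{Y-1-z(\beta-\theta)}{1-\xi}\Big)
-\log\Big(1+\frac{Y^*-1+z(\beta-\theta)}{1+\xi}\Big)\right]_{x=0},
\label{wall}
\end{equation}
in which neither fraction has a term with $i=0$.

Let ${\cal A}$ be the set of polynomials in $\xi^{\pm1}$,
$(1\pm\xi)^{-1}$ and $\Lambda$, with coefficients in $C^\infty[0,b]$. Each
member is holomorphic in the upper half of the $\xi$ plane and is
determined by its Laurent series at $0$. It also has a Laurent expansion
at infinity in that half-plane, since there
$\Lambda=-\ii\pi+\log\frac{1-1/\xi}{1+1/\xi}$.

Call a series \eqref{regroup} {\em regular} if each $G_{[i]}$ lies in
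${\cal A}$ and has no power higher than $\xi^i$ at infinity. Regular
series form a ring. It is closed under $\partial_x$, $\partial_t$,
integration and evaluation in $x$, and substitution of a member with
$G_{[0]}=0$ into a power series. It contains $z$, $\Lambda$,
$(1\pm\xi)^{-1}$, $z(\beta-\theta)$ and $z^2\hat V$. For $i\ge1$, our
three equations express
\[
2Y_{[i]}-\hat E_{[i]},\qquad 2Y^*_{[i]}-\hat E_{[i]},\qquad
\int_0^b\big(Y_{[i]}+Y^*_{[i]}\big)\dd x
\]
as coefficients of $z^i$ in series built by these operations from terms
with smaller $i$. By induction, $Y$, $Y^*$ and $\hat E$ are regular.

For a regular series define
\[
\overline G(w)=\sum_{i\ge0}w^i\lim_{\xi\to\ii\infty}\xi^{-i}G_{[i]}(\xi).
\]
This operation respects sums, products and integration in $x$, and it
sends $z$ times any regular series to zero. It therefore removes
\eqref{wall}, the derivative terms in \eqref{ric}, and the second term in
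\eqref{known}. It sends $z^2\hat V$ to $2w(f+\zeta x)$. Writing $D(w)$ for
the image of $\hat E$, we find that $D$ is determined by the density and
that
\begin{equation}
\int_0^b\big(1+D(w)+2w(f+\zeta x)\big)^{1/2}\dd x=b .
\end{equation}
Expansion in powers of $w/(1+D(w))$ gives all the moments \eqref{moments}.

\subsection{Periodic inputs and ramps}

\noindent{\em Proof of Theorem 4.}
In case (a), the points $f(x)+\ii\omega x$ trace out the graph of $f$ in
the complex plane. Suppose that $f\ne\tilde f$ have the same moments
\eqref{moments}, and let
\[
B=\{y+\ii\omega x:\ 0\le x\le b,\ \ y\text{ between }f(x)
\text{ and }\tilde f(x)\text{ inclusive}\}.
\]
This set is compact. Its complement is connected, because every point
outside it lies on a horizontal ray that misses it. By Mergelyan's theorem
\cite[Theorem 20.5]{rudin}, any function $\Psi$ that is continuous on such
a set and holomorphic in its interior is a uniform limit of polynomials.
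For every such $\Psi$, then,
\begin{equation}
\int_0^b\big(\Psi(f+\ii\omega x)-\Psi(\tilde f+\ii\omega x)\big)\dd x=0 .
\label{merg}
\end{equation}

Let $(x_1,x_2)$ be a maximal open subinterval of $(0,b)$ on which
$f\ne\tilde f$. If $x_1>0$, the section of $B$ at $x=x_1$ is a single
point, and the same holds at $x_2$ if $x_2<b$. Take $\Psi$ to be the
identity on the part of $B$ with $x_1\le x\le x_2$, and extend it by
constants beyond these points. It is continuous on $B$ and holomorphic in
the interior. Now \eqref{merg} says that
$\int_{x_1}^{x_2}(f-\tilde f)\dd x=0$, which is impossible because the
integrand has one sign.

In case (b), the moments \eqref{moments} determine the distribution of the
bounded function $f$. A continuous non-increasing function is determined
by its distribution. If $f$ is analytic and attains its maximum only at
$0$, it is strictly decreasing near $0$. For $y$ slightly below the
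maximum, $\{f>y\}$ is then an interval $[0,x)$ with $f(x)=y$. So $f$ is
determined near $0$, and hence on $[0,b]$.\done

\subsection{Last zero crossing}

The neuron model of \cite{jl} has no lower barrier. The last zero crossing
can take its place. Let \eqref{neuron} hold on $(-\infty,b]$, with $\xz=0$
and a smooth drift for which paths do not explode. Fix one time $t_1>0$,
and keep only the trials in which $\ssb<t_1<\tb<\infty$.

These are the paths that lie in $(0,b)$ at time $t_1$, have not yet fired,
and go on to reach $b$ before $0$. The density of surviving paths at time
$t_1$ is smooth on $[0,b]$ and zero at $b$, and it is positive at $0$ by
the strong maximum principle. It is therefore admissible for $r=0$, and so
is any positive multiple of it. Shifting the origin of time to $t_1$ does
not change the form of $g$, so Theorem 4 applies. In particular, {\em under
a known sinusoidal input, the distribution of $\tb$ conditioned on
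$\ssb<t_1<\tb<\infty$ determines $f$ on $[0,b]$}, whatever the drift below
zero may be.

\section{Conclusion}

With a fixed parameter, a crossing time density contains one spectrum, and
infinitely many drifts are consistent with it. With a swept parameter, it
records the response of the high modes at every value of the parameter.
For a smooth symmetric scalar pitchfork started at zero, with $x/\eps(x)$
strictly increasing, this is enough to recover the whole SDE below the
threshold. The position of the bifurcation is thus determined exactly by
the distribution of the delay, without knowledge of the nonlinearity, the
noise or the sweep rate. For a neuron with known additive noise and a
known barrier, one sinusoidal input suffices to recover a smooth drift.

Three limitations remain. The proofs use analytic continuation and all
orders of an asymptotic series, so they say nothing about the number of
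trials needed for a given accuracy. They require an initial distribution
that excites the high modes, which excludes a sweep begun at $t=-\infty$.
Finally, we have not decided whether one linear ramp added to the drift
determines every smooth $f$.

\appendix
\section*{Appendices}

\subsection*{1. Continuation to complex time}

We prove Lemma 1. Let $H=-\ha\partial_x^2$, with a Dirichlet condition at
$b$, and at $0$ a Neumann condition if $r=1$ or a Dirichlet condition if
$r=0$. Its eigenvalues are $k^2/2$, $k\in K$, and its normalized
eigenfunctions $e_k$ are uniformly bounded. So $\ee^{-tH}$ maps finite
measures to $C[0,b]$, is holomorphic for $\re t>0$, and has norm at most
$C(\re t)^{-1/2}$.

The drift is bounded on finite time intervals, so we have the usual bound
$u=O(t^{-1/2})$ for small real $t$, uniformly in $x$. This accounts for
the first term in \eqref{bound}. Let ${\cal B}(t)$ be multiplication by
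the measure $V(x,t)\dd x+r\beta(t)\delta_0$, where $\delta_0$ is the unit
mass at $0$. Duhamel's formula is
\[
u(t)=\ee^{-tH}\nu-\ha\int_0^t\ee^{-(t-s)H}{\cal B}(s)u(s)\,\dd s .
\]
Iterating it gives a series for $u(t)$ whose $n$th term is
\[
\Big(-\frac t2\Big)^n\int_{0<s_1<\cdots<s_n<1}
\ee^{-(1-s_n)tH}{\cal B}(s_nt)\cdots{\cal B}(s_1t)\,\ee^{-s_1tH}\nu\;
\dd s_1\cdots\dd s_n .
\]
On a compact subset of $\re t>0$ its norm in $C[0,b]$ is at most
$C^{n+1}/\Gamma(\frac{n+1}2)$. The sum is therefore holomorphic with
values in $C[0,b]$. The identity $u_{xx}=2u_t+Vu$ continues in the sense
of distributions, so $u$ is holomorphic with values in $C^2[0,b]$. The
boundary conditions then continue as well.

Next put $y(x,\tau)=u(x,\delta+\ii\tau)$, $G=Vy$ and
$\gamma=r\beta\,y(0,\tau)$. The coefficients $y_k$, $G_k$ of $y$, $G$ in
the basis $e_k$ satisfy
\[
y_k'=-\tfrac\ii2\big(k^2y_k+G_k+\gamma\,e_k(0)\big).
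\]
Set $G$ and $\gamma$ to zero for $\tau>1$, and continue $y_k$ by this
equation. The Laplace transforms in $\tau$, on the line $\re s=L\ge1$,
satisfy
\begin{equation}
\hat y_k(s)=\frac{y_k(0)-\frac\ii2\big(\hat G_k+\hat\gamma\,e_k(0)\big)}
{d_k},\qquad d_k=s+\ha\ii k^2 .
\label{lt}
\end{equation}
An interval of length $R$ contains at most $C(1+\sqrt R)$ of the numbers
$k^2/2$. Summing over dyadic intervals gives
\begin{equation}
\sum_k|d_k|^{-\alpha}\le C_\alpha L^{1/2-\alpha},\qquad\alpha>\ha .
\label{sum}
\end{equation}

Let $S(s)=\sum_k|\hat y_k(s)|$, and let $\|S\|$ be its $L^2$ norm on the
line. Define the finite number
\[
Q=\sup_x\Big(\int_0^1\ee^{-2L\tau}|y(x,\tau)|^2\dd\tau\Big)^{1/2}.
\]
For $0\le\tau\le1$ the eigenfunction series of $y$ converges pointwise, so
Plancherel's theorem and Fatou's lemma give $Q\le C\|S\|$. The terms
$y_k(0)$ in \eqref{lt} contribute at most $C\|y(\cdot,0)\|_{L^2}$ to
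$\|S\|$. To see this, use \eqref{sum} in
\[
\Big(\sum_k\frac{|y_k(0)|}{|d_k|}\Big)^2
\le\sum_k|d_k|^{-2/3}\;\sum_k|y_k(0)|^2|d_k|^{-4/3}
\]
and integrate along the line. The other terms contribute at most
$CL^{-1/2}Q$, by \eqref{sum} with $\alpha=1$, the inequality
$|\hat G_k|\le\|\hat G\|_{L^2(0,b)}$, and Plancherel's theorem. Thus
\[
Q\le C\|u(\cdot,\delta)\|_{L^2}+CL^{-1/2}Q ,
\]
with $C$ independent of $L$ and $\delta$. Fixing a large $L$ proves
\eqref{bound}.

Finally, $P$ is defined for all real $t$, and $\ee^\Phi P$ solves the
adjoint of \eqref{heat}. So $\ee^\Phi P-(1-x/b)$ solves the adjoint
equation with zero Dirichlet data and a source that is entire in $t$. The
same iteration, run backwards from any real $t_1$, continues it to
$\re t<t_1$ with values in $C^2[0,b]$. Since $t_1$ is arbitrary,
$P_x(0,t)$ is entire. It is negative for real $t$, by Hopf's boundary
lemma.\done

\subsection*{2. Isolating one mode}

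We prove Lemma 2. By Lemma 1, $mp=\tilde m\tilde p$ throughout $\re t>0$.
Fix $N\ge4$. To {\em evaluate} a formal series will mean to truncate it
after $z^N$ and put $z=1/(\ii k)$, with $k\in K$ large. Let $U$ and
$U^\dagger$ be the functions \eqref{ansatz} obtained by evaluating the
forward and backward modes, and let $A_N$ be the evaluation of $A$. For
$\chi\in C_c^\infty(0,1)$ and $\delta=k^{-N}$, define
\[
M(\chi)=\int_0^1\big(mp\,\ee^{k^2t/2}\big)\big|_{t=\delta+\ii\tau}\,
\chi(\tau)\,\dd\tau,\qquad
I(\chi)=\int_0^1(mA_N)(\ii\tau)\,\chi(\tau)\,\dd\tau .
\]
The number $M(\chi)$ is the same for both systems.

On the segment $t=\delta+\ii\tau$, $0\le\tau\le1$, solve \eqref{formal}
with $\sigma=-1$ and zero data at $\tau=1$. For $\tb$ take
$\chi_b=m\chi$, $\chi_0=0$, and put $\kappa=z$. For $\ssb$ take
$\chi_0=m\chi$, $\chi_b=0$, and put $\kappa=\ee^{-\ii kb}$. The solution
vanishes near $\tau=1$. Near $\tau=0$ it is the backward mode multiplied
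by a series in $z$ with constant coefficients, and we extend it along the
real segment $[0,\delta]$ by that formula. By \eqref{ode}, each
coefficient and each of its derivatives is bounded uniformly for
$0\le\delta\le1$.

Let $v$ be the function \eqref{ansatz} obtained by evaluating this
solution, and let $c$ be the evaluation of the multiplying series. On the
path $0\to\delta\to\delta+\ii$ the factors $\ee^{\pm k^2t/2}$ are bounded.
So $v$ satisfies the adjoint equation with error $O(k^{-N})$, and
$v=cU^\dagger+O(k^{-N})$ at $t=0$. At the ends of the interval,
\begin{align*}
v(b,t)&=z\,\ee^{k^2t/2}\chi_b,\\
v(0,t)&=0&&(r=0),\\
(v_x-\beta v)(0,t)&=\ee^{-\ii kb}\ee^{k^2t/2}\chi_0+O(k^{-N})&&(r=1),
\end{align*}
the first two of these being exact. Green's identity gives
\begin{multline*}
\frac{\dd}{\dd t}\int_0^buv\,\dd x
=\ha u_x(b,t)v(b,t)+\ha r\,u(0,t)\,(v_x-\beta v)(0,t)\\
+\ha\int_0^bu\,(2v_t+v_{xx}-Vv)\,\dd x .
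\end{multline*}
Integrate along the path. By \eqref{bound} the errors total
$O(k^{-N}\delta^{-1/2})$, so
\begin{equation}
\kappa M(\chi)=2\ii c\int U^\dagger(x,0)\,\nu(\dd x)+O(k^{-N/2}).
\label{g1}
\end{equation}

Repeat the calculation with $U$ in place of $u$. This function is bounded
and vanishes at the absorbing ends. It satisfies \eqref{heat} and the
reflecting condition with error $O(k^{-N})$. For $U$, the quantity
$\kappa p\,\ee^{k^2t/2}$ equals $\pm A_N+O(k^{-N})$, with the plus sign
for $\tb$ and the minus sign for $\ssb$. Replacing $\delta+\ii\tau$ by
$\ii\tau$ in $mA_N$ costs $O(k^{-N})$. Hence
\begin{equation}
\pm I(\chi)=2\ii c\int_0^bU^\dagger(x,0)U(x,0)\,\dd x+O(k^{-N}).
\label{g2}
\end{equation}
At $t=0$ both $U$ and $U^\dagger$ are $2\ii\sin k(x-b)+O(1/k)$, so the
integral in \eqref{g2} is $-2b+O(1/k)$. Eliminating $c$,
\begin{equation}
\kappa M(\chi)=\gamma_kI(\chi)+O(k^{-N/2}),\qquad
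\gamma_k=\pm\frac{\int U^\dagger(x,0)\,\nu(\dd x)}
{\int_0^bU^\dagger(x,0)U(x,0)\,\dd x}.
\label{g3}
\end{equation}
The numbers $\gamma_k$ are bounded and do not depend on $\chi$.

Admissibility implies that $\limsup_{k\to\infty}k|\gamma_k|>0$. For a
point mass at $x_0$, the numerator of $\gamma_k$ is a non-zero constant
times $\sin\big((n-\ha)\vartheta\big)+O(1/k)$, where
$\vartheta=\pi(b-x_0)/b\in(0,\pi]$. If these sines tended to zero, the
addition formula would give $\sin\vartheta=0$. Then $\vartheta=\pi$, but in
that case they all have modulus one. If instead $\nu$ has density
$\varrho$, two integrations by parts show that the numerator is
\[
2z\big(\varrho(b)-\varrho(0)\cos kb\big)+O(k^{-2}).
\]
The bracket is $\varrho(b)\ne0$ when $r=1$, and $\pm\varrho(0)\ne0$ when
$r=0$.

Now apply \eqref{g3} to both systems and to two test functions
$\chi_1,\chi_2$. Eliminating $M$ and $\tilde\gamma_k$ gives
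\[
\gamma_k\big(I(\chi_1)\tilde I(\chi_2)-I(\chi_2)\tilde I(\chi_1)\big)
=O(k^{-N/2}).
\]
The bracket is a polynomial in $z$, and it is $O(k^{1-N/2})$ along a
sequence $k\to\infty$. Its coefficients of degree less than $N/2-1$
therefore vanish. Since $N$ is arbitrary, the bracket vanishes as a formal
series when $A$ and $\tilde A$ are not truncated.

Choose $\chi_2$ so that $\tilde I(\chi_2)$ has a non-zero constant term,
and let $\chi_1$ vary. We obtain $mA=C(z)\,\tilde m\tilde A$ on the
segment $(0,\ii)$, where the series $C(z)$ does not depend on $t$. All
coefficients are entire, so this holds for every $t$. Also $C(0)\ne0$,
because $m$ is not identically zero. The logarithmic derivative in $t$ is
\eqref{inv}.\done

\subsection*{3. Separation by degree}

We prove Lemma 3 by Borel's growth argument. Let
$M(R)=\max_{|t|\le R}|g(t)|$, which tends to infinity, and let $\alpha>0$.
There are arbitrarily large $R$ with
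\[
M\big(R+M(R)^{-\alpha}\big)\le2M(R).
\]
Otherwise the iteration $R\mapsto R+M(R)^{-\alpha}$, started at a large
$R$, would double $M$ at every step while $R$ stayed bounded.

For such an $R$, take a point with $|t|=R$ and $|g(t)|=M=M(R)$. Cauchy's
estimate gives $|g^{(j)}(t)|\le2\,j!\,M^{1+j\alpha}$. Thus
$Q=O(M^{d-1+C\alpha})$ at these points, where $C$ depends only on $Q$.
Choosing $C\alpha<1$ and letting $R\to\infty$ gives $c=0$.\done

\end{document}
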